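# THE EXACT COMPUTATIONAL THRESHOLD FOR NEARLY CONSISTENT FAMILIES OF MONOTONE INCLUSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finitely many maximal monotone operators which need not have a common zero. We assume only that some point of norm at most $M$ lies within distance $\delta_*$ of a $\delta$-approximate zero of each operator. The task is to find, with a certificate, a point with the same property for larger tolerances $\varepsilon_*>\delta_*\ge0$ and $\varepsilon>\delta>0$. We show that this problem has the critical radius
$$M_0=\delta^{-1}\big(\varepsilon_*\sqrt{\varepsilon^2-\delta^2}-\delta_*\varepsilon\big).$$
If $M<M_0$, then a relaxed proximal point method with remotest set control solves it in every Hilbert space, under small computational errors, in a number of steps independent of the operators. For the operators of linear programs and fixed rational parameters, the problem is solvable in polynomial time if $M\le M_0$. It is NP-hard, already for two operators, if $M>M_0$. For $M_0>0$ and large $M$, we give algorithms in $R^n$ whose cost is about $M^{n/2}$ for a bounded number of operators and about $M^n$ in general. If $\delta_*>0$ and the strong exponential time hypothesis holds, then the coefficients $1/2$ and $1$ in these exponents are optimal.

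**Keywords.** Computational errors; Hardness of approximation; Monotone operator; Proximal point method; Remotest set control.

**2020 Mathematics Subject Classification.** 47H05, 68Q17, 90C25, 90C60.

## 1. Introduction

The classical convergence theory of the proximal point method requires an exact solution and summable errors [17]. For errors which are merely small, see [12] for one operator and [18, 19] for finite families with a common solution. Recently Zaslavski [20] also removed the assumption that a common solution exists. He showed that the method with remotest set control finds an $\varepsilon$-approximate solution if both the errors and the inconsistency of the family are at most of order $\varepsilon^2$.

This raises the question of how much accuracy must be lost when a family is only nearly consistent. An algorithm which reads a complete description of the operators, instead of only evaluating resolvents, might be expected to do much better. We determine the exact limit for polynomial-time algorithms, assuming P $\ne$ NP, and show that a relaxed form of Zaslavski's method reaches it.

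Let $X$ be a real Hilbert space, and let $B(x,r)$ be the closed ball with center $x$ and radius $r$. An operator $T:X\to2^X$ is monotone if
$$\langle u-u',v-v'\rangle\ge0\quad\text{whenever } v\in T(u),\ v'\in T(u'),\tag{1}$$
and maximal monotone if it also has no proper monotone extension. In the latter case, for every $c>0$, the resolvent $P_{c,T}=(I+cT)^{-1}$ is a single-valued map defined on all of $X$ [13]. Both $P_{c,T}$ and $G=I-P_{c,T}$ are nonexpansive, and
$$\langle G(x)-G(y),x-y\rangle\ge\|G(x)-G(y)\|^2,\quad x,y\in X;\tag{2}$$
see [3]. For a family $T_1,\dots,T_m$ of maximal monotone operators and $r,s\ge0$, put
$$F_s(T_i)=\{u:\ T_i(u)\cap B(0,s)\neq\emptyset\},\qquad \tilde F(r,s)=\bigcap_{i=1}^m\big(B(0,r)+F_s(T_i)\big).\tag{3}$$
Thus $\tilde F(\varepsilon,\varepsilon)$ is the set of approximate solutions used in [20]. We do not consider the additional quasi-nonexpansive mappings allowed there.

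Throughout the paper we fix tolerances
$$0<\delta<\varepsilon,\qquad 0\le\delta_*<\varepsilon_*.\tag{4}$$
Given $M>0$, we assume that
$$B(0,M)\cap\tilde F(\delta_*,\delta)\ne\emptyset.\tag{5}$$
We look for a point $x\in\tilde F(\varepsilon_*,\varepsilon)$, of any norm, together with a *certificate*. This means pairs $(u_i,v_i)$ such that
$$v_i\in T_i(u_i),\quad \|u_i-x\|\le\varepsilon_*,\quad\|v_i\|\le\varepsilon,\qquad i=1,\dots,m.\tag{6}$$
Although the zero sets of the operators are convex, the sets (3) need not be.

To discuss running times we use the simplest variational inequalities. A *linear program* is given by a rational vector $\ell\in R^n$ and a nonempty polyhedron $C\subset R^n$ described by rational inequalities. Its operator is $T=\ell+N_C$, where $N_C$ is the normal cone. A point belongs to $F_s(T)$ if and only if it minimizes $\langle\ell-v,\cdot\rangle$ on $C$ for some $v\in B(0,s)$. The point $P_{c,T}(x)$ is the projection of $x-c\ell$ onto $C$. For rational data it can be computed exactly in polynomial time [11].

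**Problem $\Pi(M)$.** Given $m$ linear programs in $R^n$ whose operators satisfy (5), find a rational point $x$ and a rational certificate (6).

In statements about running time, the tolerances are fixed rational numbers, algorithms are deterministic, and $L$ is the bit length of the input.

Our main result, Theorem 3.2, says that $\Pi(M)$ is solvable in polynomial time if
$$M\le M_0:=\delta^{-1}\big(\varepsilon_*\sqrt{\varepsilon^2-\delta^2}-\delta_*\varepsilon\big),\tag{7}$$
and is NP-hard otherwise, even for $m=2$. For $\delta_*=\delta$ and $\varepsilon_*=\varepsilon$, condition (7) becomes
$$\delta\le\frac{\varepsilon^2}{\sqrt{(M+\varepsilon)^2+\varepsilon^2}}.\tag{8}$$
So the passage from $\delta$ to about $\sqrt{M\delta}$ cannot be avoided, even with exact and complete knowledge of the data. In Section 4 we study the cost of solving the problem far beyond the critical radius.

Known lower bounds for proximal and fixed point iterations, such as [15], count evaluations of one unknown operator. The closest hardness results we know concern convex maximization [5, 10] and inverse optimization with noisy data [2]. They do not give a threshold of the form (7).

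Our convergence proof uses the classical distance argument for the relaxation method and remotest set control [1, 7]. The lower bounds use the Label Cover theorem of [14], the grouping of variables as in [16], and Behrend's choice of lattice points on a sphere [4]. The exponent $n/2$ comes from Minty's parametrization [13]. It is analogous to the exponent in Dudley's approximation of convex bodies [6].

## 2. Auxiliary Results

Set
$$c=\frac{\varepsilon_*}{\varepsilon},\qquad \kappa_0=\frac{\delta}{\sqrt{\varepsilon^2-\delta^2}},\qquad \Theta=\kappa_0M+\delta_*\sqrt{1+\kappa_0^2},\qquad G_i=I-P_{c,T_i}.$$
Since $\sqrt{1+\kappa_0^2}=\varepsilon/\sqrt{\varepsilon^2-\delta^2}$, we have
$$\varepsilon_*-\Theta=\kappa_0(M_0-M).\tag{9}$$
By the definition of the resolvent, $c^{-1}G_i(x)\in T_i(P_{c,T_i}(x))$. Hence, if
$$\max_i\|G_i(x)\|\le\varepsilon_*,\tag{10}$$
then the pairs $(P_{c,T_i}(x),c^{-1}G_i(x))$ form a certificate for $x$.

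The first lemma is a standard consequence of monotonicity.

**Lemma 2.1.** *Let $T$ be maximal monotone, $v\in T(u)$, $x\in X$ and $\lambda>0$. Then*
$$\|x-P_{\lambda,T}(x)\|^2\le\|x-u\|^2+\lambda^2\|v\|^2.$$

*Proof.* Put $g=x-P_{\lambda,T}(x)$ and $w=x-u$. By (1), $\langle g-\lambda v,g-w\rangle\le0$. Thus $g$ lies in the ball with diameter $[\lambda v,w]$, and
$$\|g\|\le\tfrac12\|w+\lambda v\|+\tfrac12\|w-\lambda v\|\le(\|w\|^2+\lambda^2\|v\|^2)^{1/2}.\qquad\square$$

In particular, if $m=1$ and (5) holds, then $P_{\lambda,T_1}(0)\in F_\varepsilon(T_1)$ whenever $\lambda^2(\varepsilon^2-\delta^2)\ge(M+\delta_*)^2$. So there is no critical radius for a single operator.

**Lemma 2.2.** *Let $z\in\tilde F(\delta_*,\delta)$, $\|x-z\|\le M$ and $\|G_i(x)\|\ge\varepsilon_*$. Then*
$$\langle G_i(x),x-z\rangle\ge\|G_i(x)\|\,\big(\|G_i(x)\|-\Theta\big).$$

*Proof.* Choose $v\in T_i(u)$ with $\|u-z\|\le\delta_*$ and $\|v\|\le\delta$. Put
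$$g=G_i(x),\qquad e=g/\|g\|,\qquad \xi=c^{-1}g-v.$$
Since $\|c^{-1}g\|\ge\varepsilon>\delta$, we have $\langle\xi,e\rangle>0$. Therefore
$$\xi/\|\xi\|=e\cos\psi+e',\qquad e'\perp e,\quad\|e'\|=\sin\psi,$$
for some $\psi\in[0,\pi/2)$. The distance from $c^{-1}g$ to the line spanned by $\xi$ equals $\|c^{-1}g\|\sin\psi$ and is at most $\|v\|$. Hence $\sin\psi\le\delta/\varepsilon$, that is, $\tan\psi\le\kappa_0$.

By (1), $\langle\xi,x-g-u\rangle\ge0$. Consequently,
$$\|g\|\cos\psi-\delta_*\le\big\langle\xi/\|\xi\|,\,x-z\big\rangle\le\langle e,x-z\rangle\cos\psi+M\sin\psi .$$
Dividing by $\cos\psi$, we obtain
$$\langle e,x-z\rangle\ge\|g\|-M\tan\psi-\delta_*\sqrt{1+\tan^2\psi}\ge\|g\|-\Theta.\qquad\square$$

The next lemma is a converse to this angle estimate. The approximate solutions of a linear program can follow the graph of a piecewise affine concave function of any slope below $\kappa_0$. We consider functions
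$$\rho(y)=\sum_{j=1}^J\max_{a\in\mathcal A_j}a(y),\quad y\in R^d,\tag{11}$$
where each $\mathcal A_j$ is a nonempty finite list of rational affine functions. We say that (11) *has slope at most $\kappa$* if $\|\sum_j\nabla a_j\|\le\kappa$ for every choice of $a_j\in\mathcal A_j$. Such a function is convex and $\kappa$-Lipschitz.

**Lemma 2.3.** *Fix a rational $\kappa\in(0,\kappa_0)$. Suppose that we are given a nonempty polytope $Q\subset R^d$ described by rational inequalities, a function (11) of slope at most $\kappa$, and a rational $\eta>0$. One can construct in polynomial time two linear programs in the variables $(y,t,w)\in R^d\times R\times R^{J+1}$, each having an optimal solution, whose operators $T_+,T_-$ have the following properties.*

*(a) If $(y,t,w)\in F_\varepsilon(T_\pm)$, then $y\in Q$ and $\pm t\ge-\rho(y)$.*

*(b) If $y\in Q$ and $t=\max\{0,-\rho(y)\}$, then there is $w\in B(0,\eta)$ such that $(y,t,w)\in F_\delta(T_+)$ and $(y,-t,w)\in F_\delta(T_-)$.*

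*Proof.* Since $\kappa<\kappa_0$, there is a rational $\Gamma$ with
$$\varepsilon<\Gamma\le\delta\sqrt{1+\kappa^2}/\kappa.$$
By linear programming, compute a rational $H>0$ such that $\sum_j\max_{a\in\mathcal A_j}|a(y)|\le H$ on $Q$. Put
$$\Gamma'=\frac{\Gamma}{1+\kappa^2},\qquad\tau=\min\Big\{\frac{\eta}{3H},\frac{\Gamma-\varepsilon}{2\varepsilon}\Big\}.$$
Write $w=(w_0,\dots,w_J)$. The first program minimizes $-\Gamma t+\Gamma'w_0/\tau$ subject to
$$y\in Q,\qquad t\le H,\qquad w_0\ge0,$$
$$\tau a(y)-w_j\le0\quad(1\le j\le J,\ a\in\mathcal A_j),\tag{12}$$
$$\tau t+\sum_{j=1}^Jw_j-w_0\le0.\tag{13}$$
It is feasible and its objective is at least $-\Gamma H$, so it has an optimal solution. The second program is obtained by replacing $t$ with $-t$. By symmetry it suffices to consider $T_+$. Recall that the normal cone of a polyhedron is generated by the gradients of the active constraints.

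Let us prove (a). Let $v\in T_+(y,t,w)$ and $\|v\|\le\varepsilon$. The point is feasible, so $y\in Q$. If $t=H$, then $t\ge-\rho(y)$.

Assume that $t<H$. Then there are multipliers $\nu_{j,a}\ge0$ for (12) and $\mu\ge0$ for (13), vanishing on inactive constraints, such that
$$v_t=-\Gamma+\tau\mu,\qquad v_{w_j}=\mu-\sum_{a\in\mathcal A_j}\nu_{j,a}\quad(1\le j\le J).$$
The first equation gives $\mu\ge(\Gamma-\varepsilon)/\tau\ge2\varepsilon$. The second then gives $\sum_a\nu_{j,a}\ge\varepsilon>0$ for every $j\ge 1$. Thus (13) is active, and $w_j=\tau\max_{a\in\mathcal A_j}a(y)$ for every $j\geq1$. It follows that $\tau(t+\rho(y))=w_0\ge0$.

Let us prove (b). Choose $a_j\in\mathcal A_j$ attaining the maxima in (11) at $y$, and put
$$w_j=\tau a_j(y)\quad(1\le j\le J),\qquad w_0=\tau(t+\rho(y)).$$
The point $(y,t,w)$ is feasible, and $\|w\|\le3\tau H\le\eta$. Assign the multiplier $\Gamma'/\tau$ to (13) and to the constraints (12) with $a=a_j$, all of which are active. Assign zero to the other constraints. This gives
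$$v=\Big(\Gamma'\sum_j\nabla a_j,\ \Gamma'-\Gamma,\ 0\Big)\in T_+(y,t,w),$$
$$\|v\|^2\le\frac{\Gamma^2(\kappa^2+\kappa^4)}{(1+\kappa^2)^2}=\frac{\Gamma^2\kappa^2}{1+\kappa^2}\le\delta^2.\qquad\square$$

By (a), the family $T_+,T_-$ has the following property:
$$\text{if }\ \max_Q\rho<-\varepsilon_*,\ \text{ then }\ \tilde F(\varepsilon_*,\varepsilon)=\emptyset.\tag{14}$$
Indeed, in this case $t>\varepsilon_*$ on $F_\varepsilon(T_+)$ and $t<-\varepsilon_*$ on $F_\varepsilon(T_-)$.

Finally, we recall some facts from complexity theory. An instance of *Label Cover* consists of a bipartite multigraph $(U,V,E)$ without isolated vertices, finite alphabets $\Sigma,\Sigma'$, and a possibly partial map $\pi_e:\Sigma\to\Sigma'$ for each edge $e$. A labeling assigns elements of $\Sigma$ to $U$ and elements of $\Sigma'$ to $V$. It satisfies $e=(j,i)$ if $\pi_e$ maps the label of $j$ to the label of $i$. The value of the instance, denoted by $\mathrm{val}$, is the largest fraction of edges satisfied by a labeling.

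**Proposition 2.4** (Moshkovitz and Raz [14]). *For every $\eta_0>0$ there is a polynomial-time reduction from 3-CNF formulas of size $N$ to Label Cover instances with $N^{1+o(1)}$ vertices and edges, and with alphabet sizes bounded in terms of $\eta_0$. Satisfiable formulas give $\mathrm{val}=1$, and unsatisfiable formulas give $\mathrm{val}\le\eta_0$.*

The exponential time hypothesis (ETH) states that, for some $\beta>0$, 3-SAT with $N$ variables cannot be solved in time $O(2^{\beta N})$. By the sparsification lemma [9], it excludes time $2^{O(N^\beta)}$ for formulas of size $N$, for every $\beta<1$. The strong exponential time hypothesis (SETH) states that for every $\beta<1$ there is $k$ such that $k$-SAT with $N$ variables cannot be solved in time $O(2^{\beta N})$; see [8].

## 3. The Main Results

In [20], every operator has an exact zero within distance $\delta_*$ of one point, and the resolvents are computed inexactly. Assumption (5) describes this situation when the errors lie in the data. Indeed, if $v\in T(u)$ and $\|v\|\le\delta$, then $u$ is a zero of $T-v$. Moreover, $P_{c,T}(x)=P_{c,T-v}(x-cv)$ differs from $P_{c,T-v}(x)$ by at most $c\delta$.

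For resolvents with $c=1$, the theorem of [20] requires $\delta,\delta_*\le\varepsilon^2/(256(M+1))$. We first show that a relaxed step works in the whole range $M<M_0$. This range includes, for example, $\varepsilon_*=\varepsilon$, $\delta_*=\varepsilon/2$ and $\delta\le\min\{\varepsilon/2,\varepsilon^2/(3M)\}$. Thus only one of the two perturbations has to be quadratically small.

**Theorem 3.1.** *Let $T_1,\dots,T_m$ be maximal monotone operators in a Hilbert space $X$. Let $0<M<M_0$ and*
$$\gamma=\kappa_0(M_0-M),\qquad\sigma=\gamma/\varepsilon_*,\qquad\Delta=\gamma^2/(4M).$$
*Assume that $z\in\tilde F(\delta_*,\delta)$, $\{x_k\}_{k=0}^\infty\subset X$ and $\|x_0-z\|\le M$. Assume that for each $k\geq 0$ there is an index $i_k$ such that*
$$\|G_{i_k}(x_k)\|=\max_i\|G_i(x_k)\|,\qquad\big\|x_{k+1}-(1-\sigma)x_k-\sigma P_{c,T_{i_k}}(x_k)\big\|\le\Delta .$$
*Then there is an integer $q\in[0,4M^2/\gamma^2]$ such that $\|x_k-z\|\le M$ for all $k\le q$ and $x_q$ satisfies (10). In particular, $x_q\in\tilde F(\varepsilon_*,\varepsilon)$, and the resolvents at $x_q$ provide a certificate.*

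*Proof.* By (9), $\Theta=(1-\sigma)\varepsilon_*$ and $0<\sigma<1$. Assume that $r=\|x_k-z\|\le M$ and that $x_k$ does not satisfy (10). Put $g=G_{i_k}(x_k)$. Then $\|g\|>\varepsilon_*$, so $\|g\|-\Theta\ge\sigma\|g\|$. By Lemma 2.2,
$$\|x_k-\sigma g-z\|^2\le r^2-2\sigma^2\|g\|^2+\sigma^2\|g\|^2\le r^2-\gamma^2.$$
Hence $r\ge\gamma$, and
$$\|x_{k+1}-z\|\le r-\frac{\gamma^2}{2r}+\Delta\le r-\Delta .$$
By induction, if none of $x_0,\dots,x_{q-1}$ satisfies (10), then $\|x_k-z\|\le M-k\Delta$ for all $k\le q$. This forces $q\le M/\Delta=4M^2/\gamma^2$. The first index at which (10) holds therefore has the required properties. $\square$

The next theorem shows that, unless P $=$ NP, no polynomial-time algorithm works for any larger radius. Put
$$M_1=\varepsilon(\varepsilon_*-\delta_*)/\delta.$$
Note that $0<M_1-M_0<\varepsilon_*\delta/\varepsilon$.

**Theorem 3.2.** *Let $M>0$ and the tolerances (4) be fixed rational numbers.*

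*(i) If $M\le M_0$, then $\Pi(M)$ is solvable in polynomial time, with $m$ and $n$ part of the input.*

*(ii) If $M>M_0$, then it is NP-hard to distinguish pairs of linear programs which satisfy (5) from pairs for which $\tilde F(\varepsilon_*,\varepsilon)=\emptyset$. This holds even if both programs have optimal solutions. Consequently, $\Pi(M)$ is NP-hard for $m=2$. Under ETH, it cannot be solved in time $2^{n^\beta}L^{O(1)}$ for any $\beta<1$.*

*(iii) If $M>M_1$, then it is NP-hard, for $m=2$ and under assumption (5), to find a point of $\tilde F(\varepsilon_*,\varepsilon)$ even without a certificate.*

*Proof.* (i) Put $N=n+1$ and $M'=M(1-1/(2N^2))<M_0$. Let $z$ belong to the set in (5), and put $r=\|z\|$. Some coordinate of $z$ has absolute value at least $r/N$. Hence, for one of the $2n$ points $a=\pm(M/N)e_j$, where $e_j$ are the coordinate vectors,
$$\|z-a\|^2\le r^2-2Mr/N^2+M^2/N^2\le M^2(1-N^{-2})\le M'^2.$$
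The middle inequality holds at $r=0$ and at $r=M$, and hence on $[0,M]$ by convexity.

Run the method of Theorem 3.1, with radius $M'$, from each of these points. Here $\gamma\ge\kappa_0M/(2N^2)$, so $O(n^4)$ steps per run suffice. Abandon any run which leaves $B(0,2M)$. By Theorem 3.1, at least one run reaches a point satisfying (10). The allowed error $\Delta$ lets us round the coordinates of each iterate to $O(\log N)$ bits. Each step requires $m$ projections onto polyhedra, which are computed exactly in polynomial time. This proves (i).

(ii) We first choose constants. Take rational numbers
$$0<\vartheta<1,\qquad0<\kappa<\kappa_0,\qquad0\le\omega\le\delta_*/\sqrt{1+\kappa_0^2},$$
and set
$$R=\vartheta M+\kappa\omega,\qquad h=\vartheta\kappa R+\omega.$$
As $\vartheta,\kappa,\omega$ tend to their upper bounds, $h$ tends to $\Theta$. By (9), $\Theta>\varepsilon_*$. We may therefore fix these numbers, and then a rational $\eta_0\in(0,1)$, so that
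$$h-\vartheta\kappa R\eta_0>\varepsilon_*.\tag{15}$$

Consider a Label Cover instance from Proposition 2.4. For $i\in V$, let $d_i=\deg(i)/|E|$, so that $\sum_i d_i=1$. Compute rational numbers $p_i$ with
$$\vartheta\sqrt{d_i}\le p_i\le\sqrt{d_i}.$$
For vectors $y=(y_{i,s})_{i\in V,\,s\in\Sigma'}$, define
$$Q=\Big\{y\ge0:\ \sum_{s\in\Sigma'}y_{i,s}=Rp_i\ \text{ for all }i\in V\Big\},$$
$$\rho(y)=-h+\frac{\vartheta\kappa}{|E|}\sum_{j\in U}\ \max_{s\in\Sigma}\sum_{e=(j,i)\in E}\frac{y_{i,\pi_e(s)}}{p_i}.$$
Terms with $\pi_e(s)$ undefined are omitted. After absorbing $-h$ into one of the maxima, $\rho$ has the form (11) with $J=|U|$.

Fix one label in each maximum. The coordinates of the resulting gradient which belong to a vertex $i\in V$ are nonnegative, and their sum is at most
$$\vartheta\kappa d_i/p_i\le\kappa\sqrt{d_i}.$$
Hence the squared norm of the gradient is at most $\kappa^2\sum_id_i=\kappa^2$. Thus $\rho$ has slope at most $\kappa$.

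The vertices of $Q$ correspond to labelings of $V$: for each $i$, the coordinate of the chosen label equals $Rp_i$ and the others vanish. Every vertex has norm at most $R$. At a vertex, the maximum belonging to $j\in U$ equals $R$ times the largest number of edges at $j$ which one label of $j$ can satisfy. A convex function attains its maximum over $Q$ at a vertex. Therefore
$$\max_Q\rho=-h+\vartheta\kappa R\cdot\mathrm{val}.\tag{16}$$
Apply Lemma 2.3 with $\eta=(1-\vartheta)M$ to obtain $T_+$ and $T_-$.

Assume that $\mathrm{val}=1$. By (16), there is a vertex $y$ of $Q$ with $\rho(y)=-\omega$. By Lemma 2.3(b), there is $w\in B(0,\eta)$ such that
$$u_\pm=(y,\pm\omega,w)\in F_\delta(T_\pm).$$
Put $z=(\vartheta My/R,\,0,\,w)$. Then $\|z\|\le\vartheta M+\eta=M$ and
$$\|z-u_\pm\|^2\le(R-\vartheta M)^2+\omega^2=(1+\kappa^2)\omega^2\le\delta_*^2.$$
Thus (5) holds.

Assume that $\mathrm{val}\le\eta_0$. By (15) and (16), $\max_Q\rho<-\varepsilon_*$. By (14), $\tilde F(\varepsilon_*,\varepsilon)=\emptyset$. This proves the first assertion of (ii).

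An algorithm for $\Pi(M)$ distinguishes these two cases. We run it for its allotted time and check whether the output satisfies (6), which takes polynomial time by linear programming. Finally, for a formula of size $N$ the dimension is
$$n=|V||\Sigma'|+|U|+2\le N^{1+o(1)},$$
and $L$ is polynomial in $N$. A running time $2^{n^\beta}L^{O(1)}$ with $\beta<1$ would thus contradict ETH.

(iii) The inequality $M>M_1$ is equivalent to $\Theta>\varepsilon_*\sqrt{1+\kappa_0^2}$. We may therefore choose the constants in the proof of (ii) so that
$$h-\vartheta\kappa R\eta_0>\varepsilon_*\sqrt{1+\kappa^2}.\tag{17}$$
Let $x=(y,t,w)\in\tilde F(\varepsilon_*,\varepsilon)$, and let $\bar y$ be the projection of $y$ onto $Q$. By symmetry we may assume that $t\le0$. Choose $(y',t',w')\in F_\varepsilon(T_+)$ within distance $\varepsilon_*$ of $x$. Since $y'\in Q$, we have $\|y'-\bar y\|\le\|y'-y\|$. By Lemma 2.3(a),
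$$-\rho(\bar y)\le-\rho(y')+\kappa\|y'-y\|\le|t'-t|+\kappa\|y'-y\|\le\varepsilon_*\sqrt{1+\kappa^2}.$$
By (17), $\rho(\bar y)>-h+\vartheta\kappa R\eta_0$.

This inequality can be checked in polynomial time from $x$. By (16), no point of $Q$ satisfies it when $\mathrm{val}\le\eta_0$. Hence an algorithm which finds a point of $\tilde F(\varepsilon_*,\varepsilon)$ under (5) decides satisfiability. $\square$

We do not determine the complexity of the problem without certificates in the interval $M_0<M\le M_1$. For $\varepsilon_*=\varepsilon$, this interval has length less than $\delta$.

## 4. Large Radii

Assume that $M_0>0$ and $X=R^n$. For $M>M_0$, one can cover $B(0,M)$ by balls of subcritical radius and apply Theorem 3.1 in each of them. This takes about $M^n$ runs. For a bounded number of operators, the square root of this number suffices. The idea is to search for the anchor of a regularized problem instead of searching for the solution itself.

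Put
$$\delta_0=(\delta_*^2+c^2\delta^2)^{1/2},\qquad\zeta=\varepsilon_*-\delta_0.$$
By (7), the condition $M_0>0$ is equivalent to $\zeta>0$.

**Theorem 4.1.** *Let $M_0>0$, and let $T_1,\dots,T_m$ be maximal monotone operators in $R^n$ satisfying (5). A point satisfying (10) can be found with at most*
$$4m(\varepsilon/\delta)^2\,(1+4M/M_0)^n\tag{18}$$
*evaluations of resolvents. It can also be found with at most*
$$m(k_0+1)\Big(1+4\zeta^{-1}\sqrt{mM\delta_0}\Big)^n,\qquad k_0=\big\lceil(1+M/\delta_0)\ln(1+20M/\zeta)\big\rceil,\tag{19}$$
*evaluations. For linear programs and an integer $M\ge1$ given in the input, $\Pi(M)$ is solvable in time*
$$C(n)\min\{M^n,(mM)^{n/2}\}\,(L+M)^{O(1)},$$
*where $C(n)$ depends only on $n$ and the tolerances.*

*Proof.* By comparison of volumes, a ball of radius $R$ in $R^n$ contains an $r$-net with at most $(1+2R/r)^n$ points.

Take an $(M_0/2)$-net of $B(0,M)$, and apply Theorem 3.1 with radius $M_0/2$ from each of its points. Each run examines at most $4\kappa_0^{-2}+1\le4\varepsilon^2/\delta^2$ iterates, and at least one run succeeds. This gives (18).

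To prove (19), put
$$\lambda=\delta_0/M,\qquad G=m^{-1}\sum_iG_i.$$
For $a\in R^n$, the map
$$S_a(x)=\frac1{1+\lambda}\Big(\lambda a+\frac1m\sum_{i=1}^mP_{c,T_i}(x)\Big)$$
is a contraction with constant $(1+\lambda)^{-1}$. Its fixed point $x(a)$ satisfies
$$\lambda x(a)+G(x(a))=\lambda a.$$
Let $z$ belong to the set in (5). By Lemma 2.1, $\|G_i(z)\|\le\delta_0$ for all $i$. Hence $a_*=z+G(z)/\lambda$ lies in $B(0,2M)$, and $x(a_*)=z$.

Subtract the equations for $x(a)$ and $z$, and take the inner product with $x(a)-z$. By (2),
$$\lambda\|x(a)-z\|^2+\frac1m\sum_i\|G_i(x(a))-G_i(z)\|^2\le\lambda\|a-a_*\|\,\|x(a)-z\|.$$
It follows that $\|x(a)-z\|\le\|a-a_*\|$. Using $st-t^2\le s^2/4$, we also obtain
$$\|G_i(x(a))-G_i(z)\|\le\tfrac12\sqrt{m\lambda}\,\|a-a_*\|,\quad i=1,\dots,m.\tag{20}$$

Take a $\zeta/\sqrt{m\lambda}$-net of $B(0,2M)$ with at most $(1+4\zeta^{-1}\sqrt{mM\delta_0})^n$ points. For every point $a$ of the net, $\|x(a)\|\le5M$. By (20), one of these points satisfies
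$$\max_i\|G_i(x(a))\|\le\delta_0+\zeta/2.$$
For each $a$ in the net, apply $S_a$ a total of $k_0$ times, starting from $0$. We allow an error of at most $\lambda\zeta/(4(1+\lambda))$ in each step. The resulting point $x$ satisfies
$$\|x-x(a)\|\le5M(1+\lambda)^{-k_0}+\zeta/4\le\zeta/2.$$
Since the maps $G_i$ are nonexpansive, at least one of the resulting points satisfies (10). Testing each of them gives (19).

For linear programs, replace the nets by rational grids. This changes their size by a factor depending only on $n$. Round the iterates within the allowed errors, and abandon any run of the first method which leaves $B(0,M+M_0)$. Each run then takes time polynomial in $L+M$. $\square$

Both exponents are optimal under SETH.

**Theorem 4.2.** *Assume SETH, and fix rational tolerances (4) with $\delta_*>0$. Let $A>0$ and $\beta\ge0$, and let $C(\cdot)$ be any function. Consider algorithms which solve $\Pi(M)$, with an integer $M\geq1$ given in the input, in time*
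$$C(n)\,M^{\beta n}(L+M)^A.\tag{21}$$

*(i) If $\beta<1/2$, then there is no such algorithm, even for $m=2$.*

*(ii) If $\beta<1$, then there is no such algorithm for arbitrary $m$.*

*Proof.* Suppose that such an algorithm exists. As in the proof of Theorem 3.2, it distinguishes (5) from $\tilde F(\varepsilon_*,\varepsilon)=\emptyset$. By enlarging $A$, we may include in (21) the time needed to apply Lemma 2.3 and to check a certificate. Fix a rational $\kappa\in(0,\kappa_0)$.

Let $k\ge3$, and consider a $k$-CNF formula with $N$ variables. Let $b\ge k$ be an integer to be chosen later. After adding fewer than $b$ dummy variables, split the variables into $b$ groups of size $N/b$. For every clause there is a $k$-element set $S\subset\{1,\dots,b\}$ such that the groups indexed by $S$ contain all its variables. Call an assignment to these groups *admissible* if it satisfies all clauses whose variables lie in them. The constants in $O(\cdot)$ below may depend on all fixed parameters, but not on $N$.

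(i) Let $d\ge3$ be an integer, and let $q$ be the least positive integer with $q^{d-2}\ge d\,2^{N/b}$. The squared norm takes at most $dq^2$ values on $\{1,\dots,q\}^d$. Hence this grid contains a set $Z$ of $2^{N/b}$ points with the same squared norm $D$. By integrality,
$$\langle p,p'\rangle\le D-1\quad\text{for distinct }p,p'\in Z.$$
Identify the assignments to each group with the points of $Z$.

Let $Q_0$ be the set of all $y=(y_1,\dots,y_b)\in([0,q]^d)^b$ such that, for all $i$ and all distinct $p,p'\in Z$,
$$\langle p,y_i\rangle\le D,\qquad\langle p+p',y_i\rangle\le2D-1.\tag{22}$$
Then $Z^b\subset Q_0$. If some $S$ has no admissible assignment, the formula is unsatisfiable. Otherwise define
$$\rho_0(y)=\sum_{|S|=k}\ \max_{(p_i)_{i\in S}\text{ admissible}}\ \sum_{i\in S}\big(\langle p_i,y_i\rangle-D\big).$$
This function has the form (11) with $J=\binom bk$. Its slope is at most $W=Jkdq$.

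If $y\in Z^b$ is a satisfying assignment, then $\rho_0(y)=0$. Conversely, let $y\in Q_0$ and $\rho_0(y)>-1/2$. All the terms $\langle p_i,y_i\rangle-D$ are nonpositive. Therefore every point $p_i$ in a maximizing tuple satisfies $\langle p_i,y_i\rangle>D-1/2$. By (22), at most one point of $Z$ has this property for a given $i$. So the maximizing tuples agree on their common groups and together form a satisfying assignment. Thus $\max_{Q_0}\rho_0\le-1/2$ for an unsatisfiable formula.

Put
$$\Lambda=\lceil3W\varepsilon_*/\kappa\rceil,\qquad Q=\Lambda Q_0,\qquad\rho(y)=\frac{\kappa\Lambda}{W}\rho_0(y/\Lambda),\qquad M=\Lambda bdq+1.$$
The function $\rho$ has slope at most $\kappa$. Apply Lemma 2.3 with $\eta=1$. If $y\in Z^b$ is a satisfying assignment, then a point $(\Lambda y,0,w)$ with $\|w\|\le1$ lies in $F_\delta(T_+)\cap F_\delta(T_-)$. Hence (5) holds. If the formula is unsatisfiable, then $\max_Q\rho\le-3\varepsilon_*/2$, and $\tilde F(\varepsilon_*,\varepsilon)=\emptyset$ by (14).

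The dimension $n=bd+J+2$ does not depend on $N$, and
$$M=O(q^2)=O\big(2^{2N/(b(d-2))}\big).$$
The numbers $L$ and $M$, and the time needed to list $Z$ and the admissible assignments, are at most $2^{kN/b}N^{O(1)}$. So we decide satisfiability in time $2^{\beta_1N}N^{O(1)}$, where
$$\beta_1=2\beta\,\frac{bd+J+2}{b(d-2)}+\frac{Ak}{b}.$$
Fix $\beta'\in(2\beta,1)$. For each $k$, choosing first $b$ and then $d$ large enough gives $\beta_1<\beta'$. Since $\beta'$ does not depend on $k$, this contradicts SETH.

(ii) Put $q=2^{N/b}$, and identify the assignments to each group with $1,\dots,q$. Fix an integer $\Lambda>2\varepsilon_*(1+1/\kappa)$, and put
$$Q=[\Lambda,\Lambda q]^b,\qquad M=\Lambda qb.$$
For every $k$-element set $S$ and every inadmissible assignment $p=(p_i)_{i\in S}$, define
$$\rho_{S,p}(y)=\kappa\Big(\max_{i\in S}|y_i-\Lambda p_i|-\Lambda\Big).$$
If there are no such pairs $(S,p)$, the formula is satisfiable, so we assume that there is at least one. Each function $\rho_{S,p}$ has the form (11) with $J=1$ and slope at most $\kappa$. Apply Lemma 2.3 to each of them with $\eta=\delta_*$. Consider all the resulting programs as one family in $R^n$, where $n=b+3$.

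Let $p^*$ be a satisfying assignment. Then $\rho_{S,p}(\Lambda p^*)\ge0$ for all pairs $(S,p)$. By Lemma 2.3(b), the point $(\Lambda p^*,0,0)$ belongs to the set in (5).

Now let the formula be unsatisfiable, and suppose that $x=(y,t,w)\in\tilde F(\varepsilon_*,\varepsilon)$. By Lemma 2.3(a), $y$ is within distance $\varepsilon_*<\Lambda/2$ of $Q$. Hence there is $p^*\in\{1,\dots,q\}^b$ with $|y_i-\Lambda p^*_i|\le\Lambda/2$ for all $i$. The restriction $p$ of $p^*$ to some $S$ is inadmissible, and
$$\rho_{S,p}(y)\le-\kappa\Lambda/2<-(1+\kappa)\varepsilon_*.$$
Let $T_\pm$ be the operators belonging to $(S,p)$. Choose $(y^\pm,t^\pm,w^\pm)\in F_\varepsilon(T_\pm)$ within distance $\varepsilon_*$ of $x$. By Lemma 2.3(a),
$$\pm t^\pm\ge-\rho_{S,p}(y^\pm)\ge-\rho_{S,p}(y)-\kappa\varepsilon_*>\varepsilon_*.$$
This contradicts $|t^+-t^-|\le2\varepsilon_*$. Thus $\tilde F(\varepsilon_*,\varepsilon)=\emptyset$.

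Here $M=O(2^{N/b})$ and $L\le2^{kN/b}N^{O(1)}$. So we decide satisfiability in time $2^{\beta_2N}N^{O(1)}$, where
$$\beta_2=\beta\,\frac{b+3}{b}+\frac{Ak}{b}.$$
Fix $\beta'\in(\beta,1)$. For each $k$, a large enough $b$ gives $\beta_2<\beta'$, which contradicts SETH. $\square$
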